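\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SP}{\operatorname{SP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmu}{\bar\mu}

\title{Cardinality-constrained optimization problems over measures:\\ Morse theory off the grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
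We develop Morse theory for the minimization of a smooth functional over nonnegative measures with at most $s$ atoms on a closed manifold, subject to smooth equality constraints. Generically, the linear independence constraint qualification holds and all M-stationary points are nondegenerate. Under these conditions, and for compact lower level sets, we compute how the cohomology of the lower level sets changes at an M-stationary point with $k\le s$ atoms. Over the rationals, and up to shifts of degree, the change is the $(s-k)$-th graded symmetric power of the reduced cohomology of a violator set. This set consists of the points where the first variation of the Lagrange function is negative, together with the atoms where its Hessian has odd index. On a finite ground set we recover the binomial multiplicity of L\"ammel and Shikhman. For generic problems over probability measures we deduce an identity which ties together the M-stationary points of all cardinalities. It is a nonconvex and continuous form of the random sampling identity from computational geometry. Finally, without any genericity, we consider the probability measures with at most $s$ atoms for which finitely many real-analytic moments lie in an attainable closed convex set. Their reduced integral cohomology vanishes up to degree $2s-C$, with $C$ independent of $s$ and of the convex set. The factor $2$ is sharp.
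\end{abstract}

\noindent{\bf Keywords: cardinality constraint, atomic measures, nondegenerate M-stationarity, Morse theory, critical groups, symmetric products}

\medskip
\noindent{\bf MSC-classification: 90C26, 90C46, 58E05, 55S15}

\section{Introduction}

This paper deals with cardinality-constrained optimization problems over measures:
\[
\mbox{CCOM}:\quad \min_\mu\ F(\mu)\quad\mbox{s.\,t.}\quad \mu\in M_s=\{\mu\in\MM_s\mid h(\mu)=0\},
\]
where
\[
\MM_s=\Big\{\sum_{j=1}^s w_j\delta_{\theta_j}\ \Big|\ w_j\ge0,\ \theta_j\in\Theta\Big\}
\]
carries the weak$^*$ topology. The ground set $\Theta$ is a compact smooth manifold without boundary. Its components may have different dimensions, including zero. The functions $F$ and $h=(h_1,\dots,h_l)$, $l\ge0$, depend smoothly on weights and positions, for any number of atoms. If $\Theta$ is a finite grid, CCOM is a cardinality-constrained optimization problem (CCOP) in nonnegative variables, cf.\ \cite{bks}. In many applications the grid only stands in for a continuum. Examples are spike deconvolution, mixture models, optimal design, and two-layer networks with smooth activation. There, $F$ is typically a smooth function of moments $\int\Phi\dd\mu$, and $\mu$ is either a probability measure or is penalized by its mass.

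The global structure of CCOP in general position was described by \cite{ls19,ls21}. At an M-stationary point with $k$ nonzero entries out of $n$, the lower level set acquires $\binom{n-k-1}{s-k}$ cells of one and the same dimension. This number reflects the ways of spending the $s-k$ unused entries, and for $k<s$ it diverges as the grid is refined. We ask what takes its place off the grid. There, an unused atom can be put at a new position or be split off an existing atom, and the two moves interact. Classical Morse theory in weights and positions does not apply, because a measure with fewer than $s$ atoms has a continuum of representations.

We obtain the following results.
\begin{itemize}
\item[(i)] After almost any shift of the constraints, the linear independence constraint qualification (LICQ) holds. After almost any polynomial tilt of the objective, all M-stationary points are then nondegenerate (Proposition \ref{prop:licq}, Theorem \ref{thm:gen}). Nondegenerate points admit a topological normal form (Theorem \ref{thm:morse}).

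\item[(ii)] Assuming LICQ and compact lower level sets, we compute the change of cohomology at a nondegenerate M-stationary point $\bmu$ with $k<s$ atoms (Theorem \ref{thm:main}). Let $\varphi:\Theta\to\R$ be the first variation of the Lagrange function at $\bmu$, and put
\[
\Omega=\{\varphi<0\}\cup\{\mbox{atoms of $\bmu$ at which $D^2\varphi$ has odd index}\}.
\]
With the reduced Betti numbers $b_j(\Omega)$, $j\ge-1$, we form
\begin{equation}\label{eq:A}
A_\Omega(t,z)=\prod_{j\ \mathrm{even}}\big(1+zt^{j+1}\big)^{b_j(\Omega)}\prod_{j\ \mathrm{odd}}\big(1-zt^{j+1}\big)^{-b_j(\Omega)}.
\end{equation}
Then the rational Morse polynomial of $\bmu$ is the coefficient of $z^{s-k}$ in $t^{QI}A_\Omega(t,z)$. Here, $QI$ is the usual Morse index of $\bmu$ among the feasible measures with $k$ atoms. Thus, one subset of $\Theta$ governs all values of $s$. We also describe the integral groups.

\item[(iii)] For generic problems over probability measures, the M-stationary points of all cardinalities satisfy the identity (Theorem \ref{thm:id})
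\begin{equation}\label{eq:id}
\sum_{\mu}(-1)^{QI(\mu)}z^{k(\mu)}(1-z)^{\chi(\Omega(\mu))}=1-(1-z)^{\chi(\Theta)}.
\end{equation}
If $F$ is a generic tilt of a function of finitely many moments, we also find the exact order in $s$ of the largest total Betti number of a lower level set (Corollary \ref{cor:growth}).

\item[(iv)] Beyond general position, let $\Theta$ and $\Phi:\Theta\to\R^m$ be real-analytic, and let $K$ be a closed convex set meeting $\operatorname{conv}\Phi(\Theta)$. The probability measures in $\MM_s$ with $\int\Phi\dd\mu\in K$ form a space which is acyclic over $\Z$ up to degree $2s-C$, where $C$ depends only on $\Theta$ and $\Phi$ (Theorem \ref{thm:acyc}).
\end{itemize}
Our description is cohomological, and attaching maps are not determined. Inequality constraints other than $\mu\ge0$ are not treated.

We turn to related work. The program of genericity, Morse lemma, deformation and Morse data goes back to \cite{jjt}, and we follow its version for CCOP in \cite{ls21}. Stationary points inherited from smaller models were studied for neural networks by \cite{fa}, \cite{simsek}, and \cite{ding}. These works describe the resulting stationary sets in parameter space and ask whether they consist of minimizers or saddles. The Hessian $D^2\varphi$ at an atom is essentially the splitting matrix of \cite{fa} and \cite{wwl}. For global minimizers of convex problems, our nondegeneracy conditions correspond to those of \cite{dp} and \cite{chizat}. From the latter we borrow the flow which transports and reweights atoms, as well as the idea of estimating by local moments. We know of no earlier computation of the Morse data of CCOM for $k<s$ and $\dim\Theta>0$.

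The probability measures in $\MM_s$ form the barycenter space $B_s(\Theta)$ of \cite{bc}. Its topology was related to symmetric products by \cite{kk}. We use this relation, and the series (\ref{eq:A}) is of the kind introduced by \cite{mac}. New here are the reduction of a nonlinear problem to such a space and the role of the odd atoms. For finite $\Theta$ and strictly convex $F$, (\ref{eq:id}) is the identity behind the random sampling arguments of \cite{cs} and \cite{gw}. Polynomial upper bounds for Betti numbers of quotients of symmetric semi-algebraic sets are due to \cite{br}. If $K$ is a point, the space in (iv) consists of positive cubature rules, whose existence is the theorem of \cite{tch}.

Sections \ref{sec:licq} and \ref{sec:nd} treat LICQ and nondegeneracy. Section \ref{sec:glob} contains the main theorem and the Morse relations. Section \ref{sec:mom} is about problems with finitely many moments.

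Throughout, smooth means $C^\infty$. Gradients on $\Theta$ refer to an auxiliary Riemannian metric. We write $H^*$ for Alexander--Spanier cohomology and $H_c^*$ for its version with compact supports, see \cite{bredon}. The $b_j$ are reduced rational Betti numbers of singular homology, with $b_{-1}(\Omega)=1$ if $\Omega=\emptyset$ and $b_{-1}(\Omega)=0$ otherwise. The Euler characteristic is $\chi$. The coefficient of $z^d$ in a series $A$ is $[z^d]A$. A flow carries a point $x$ in time $t$ to $x_t$.

\section{Linear independence constraint qualification}\label{sec:licq}

The map $\pi_n:([0,\infty)\times\Theta)^n\to\MM_n$, $(w,\theta)\mapsto\sum_jw_j\delta_{\theta_j}$, is continuous, onto and proper. Hence it is a quotient map. A function $G$ of finitely supported nonnegative measures is called \emph{smooth} if every $G\circ\pi_n$ is smooth. We use the same term if $G$ depends on further variables, or if it is only defined near a given measure in each $\MM_n$. The first variation
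\[
G'_\mu(\theta)=\frac{\mathrm d}{\mathrm dt}G(\mu+t\delta_\theta)\Big|_{t=0+}
\]
is smooth in $(\mu,\theta)$. So is the second variation $G''_\mu(\theta,\theta')$, obtained by iteration.

\begin{lemma}[Chain rule]\label{lem:chain}
For smooth $G$ and $\mu=\pi_n(w,\theta)$ we have
\[
\partial_{w_j}(G\circ\pi_n)=G'_\mu(\theta_j),\qquad \nabla_{\theta_j}(G\circ\pi_n)=w_j\nabla G'_\mu(\theta_j).
\]
\end{lemma}
\begin{proof}
Increasing $w_j$ is the same as adding an atom at $\theta_j$, which gives the first formula. For $0\le a\le w_j$ let $\Gamma(a)$ be the gradient of $\theta\mapsto G(\mu-a\delta_{\theta_j}+a\delta_\theta)$ at $\theta_j$. Moving two portions $a,b$ of the weight simultaneously shows that $\Gamma(a+b)=\Gamma(a)+\Gamma(b)$. So $\Gamma$ is linear, and its slope is $\nabla G'_\mu(\theta_j)$ by the first formula. Now take $a=w_j$.
\end{proof}

Let a function $\xi_\mu$ and a vector field $\Xi_\mu$ on $\Theta$ depend smoothly on $(\mu,\theta)$. Consider
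\begin{equation}\label{eq:flow}
\dot w_j=-w_j\,\xi_\mu(\theta_j),\qquad \dot\theta_j=-\Xi_\mu(\theta_j),\qquad \mu=\pi_s(w,\theta).
\end{equation}
Zero weights stay zero. Coinciding atoms move together and are reweighted by the same factor. By uniqueness of solutions, (\ref{eq:flow}) therefore induces a continuous local flow on $\MM_s$. Along it, Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:der}
\dot G=-\int\big(G'_\mu\,\xi_\mu+\nabla G'_\mu\cdot\Xi_\mu\big)\dd\mu .
\end{equation}
If $\Xi_\mu=\nabla\xi_\mu$, we speak of the \emph{flow of $\xi$}. Then $\dot G=-\langle G'_\mu,\xi_\mu\rangle_\mu$, where
\[
\langle\zeta,\xi\rangle_\mu=\int(\zeta\xi+\nabla\zeta\cdot\nabla\xi)\dd\mu .
\]

\begin{definition}[LICQ]
LICQ holds at $\mu\in M_s$ if the Gram matrix of $h'_{1,\mu},\dots,h'_{l,\mu}$ with respect to $\langle\cdot,\cdot\rangle_\mu$ is nonsingular.
\end{definition}

The measures with exactly $k$ atoms form a smooth manifold $\Sigma_k$. By Lemma \ref{lem:chain}, LICQ at $\mu\in\Sigma_k$ says that $h|_{\Sigma_k}$ is a submersion at $\mu$. Sard's theorem on each $\Sigma_k$ yields the following.

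\begin{proposition}[Genericity of LICQ]\label{prop:licq}
For almost all $y\in\R^l$, the constraints $h-y=0$ satisfy LICQ at all feasible points, for all $s$.
\end{proposition}

Now fix $\bmu=\sum_{i=1}^k\bar w_i\delta_{\bar\theta_i}\in\Sigma_k$, $k\le s$. Choose disjoint charts $x^i$ centered at the atoms. Choose cutoff functions $\eta_i$ with values in $[0,1]$, supported in these charts and equal to $1$ near $\bar\theta_i$. Let $\psi=(\psi_1,\dots,\psi_N)$ list the $\eta_i$ and the components of the $\eta_ix^i$. We define the \emph{slice}
\[
S=\Big\{\sigma\in\MM_s\ \Big|\ \int\psi\dd\sigma=\int\psi\dd\bmu\Big\}.
\]
For small $u=(a_i,b_i)_{i=1}^k\in\R^N$, let $T_u$ move an atom at $\theta$ in the $i$-th chart to $\theta+\eta_i(\theta)b_i$ and multiply its weight by $e^{a_i\eta_i(\theta)}$. All other atoms are left alone. Then $T_u$ is a homeomorphism of every $\MM_n$, and $u\mapsto T_u\bmu$ is a chart of $\Sigma_k$.

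\begin{lemma}[Local structure]\label{lem:local}
The map $(u,\sigma)\mapsto T_u\sigma$ is a homeomorphism between neighborhoods of $(0,\bmu)$ in $\R^N\times S$ and of $\bmu$ in $\MM_s$. If $k=s$, then $\bmu$ is isolated in $S$.
\end{lemma}
\begin{proof}
The map $u\mapsto\int\psi\dd(T_u^{-1}\mu)$ is smooth, and its derivatives are jointly continuous in $(u,\mu)$. At $(0,\bmu)$ its Jacobian is diagonal with entries $-\bar w_i$. By the implicit function theorem, each $\mu$ near $\bmu$ has a unique small $u$ with $T_u^{-1}\mu\in S$, and $u$ is continuous in $\mu$. If $k=s$, a measure near $\bmu$ has exactly one atom near each $\bar\theta_i$. It is then determined by its $\psi$-moments.
\end{proof}

\section{Nondegenerate M-stationary points}\label{sec:nd}

\begin{definition}[M-stationarity]
A point $\bmu\in M_s$ is M-stationary if there is $\bar\lambda\in\R^l$ such that
\[
\varphi=F'_{\bmu}-\sum_{p=1}^l\bar\lambda_ph'_{p,\bmu}
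\]
and $\nabla\varphi$ vanish at all atoms of $\bmu$.
\end{definition}

As for CCOP, there is no sign condition off the support. Suppose that LICQ holds at $\bmu\in\Sigma_k$. Then $\bar\lambda$ is unique, and M-stationarity means that $\bmu$ is a critical point of $F$ on the manifold $\Sigma_k\cap\{h=0\}$. In particular, local minimizers are M-stationary.

Wherever the Gram matrix of the $h'_{p,\mu}$ is nonsingular, we let $\varphi_\mu=F'_\mu-\sum_p\lambda_p(\mu)h'_{p,\mu}$ be $\langle\cdot,\cdot\rangle_\mu$-orthogonal to all $h'_{p,\mu}$. It depends smoothly on $\mu$. A feasible $\mu$ is M-stationary if and only if $\langle\varphi_\mu,\varphi_\mu\rangle_\mu=0$, and then $\varphi=\varphi_\mu$.

\begin{definition}[Nondegeneracy]
An M-stationary point $\bmu\in M_s$ with $k$ atoms is nondegenerate if:
\begin{itemize}
\item[] ND1: LICQ holds at $\bmu$,
\item[] ND2: if $k<s$, the Hessian $D^2\varphi$ is nonsingular at every atom,
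\item[] ND3: if $k<s$, the atoms are the only points where both $\varphi$ and $\nabla\varphi$ vanish,
\item[] ND4: $\bmu$ is a nondegenerate critical point of $F$ on $\Sigma_k\cap\{h=0\}$.
\end{itemize}
\end{definition}

\begin{definition}[Indices and violator set]
The quadratic index $QI$ of $\bmu$ is the Morse index in ND4. For $k<s$, the splitting index $q_i$ is the number of negative eigenvalues of $D^2\varphi(\bar\theta_i)$, and the violator set is
\[
\Omega(\bmu)=\{\theta\in\Theta\mid\varphi(\theta)<0\}\cup\{\bar\theta_i\mid q_i\mbox{ is odd}\}.
\]
\end{definition}

We perturb the objective by tilts $F_v(\mu)=F(\mu)+\int v\dd\mu$ with $v\in C^\infty(\Theta)$.

\begin{lemma}[Persistence]\label{lem:pers}
Let $\bmu\in M_s$ be a nondegenerate M-stationary point of $F$ with $k$ atoms. Let $v_n\to0$ in $C^2$, and let $\mu_n\to\bmu$ be M-stationary points of $F_{v_n}$ in $M_s$. Then, for large $n$, the $\mu_n$ have $k$ atoms and are nondegenerate. Moreover, $\bmu$ is an isolated M-stationary point of $F$.
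\end{lemma}
\begin{proof}
By ND1, the functions $\varphi_n$ belonging to $\mu_n$ converge to $\varphi$ in $C^2$. For large $n$ there is an atom of $\mu_n$ near each $\bar\theta_i$. If $k=s$, there is no room for further atoms. If $k<s$, ND3 confines the common zeros of $\varphi_n$ and $\nabla\varphi_n$ to small balls around the $\bar\theta_i$. By ND2, each ball contains at most one of them. In both cases $\mu_n\to\bmu$ within $\Sigma_k$, and ND1--ND4 carry over to $\mu_n$. If all $v_n$ vanish, ND4 forces $\mu_n=\bmu$ for large $n$.
\end{proof}

Embed $\Theta$ in a Euclidean space, and let $\Pi_s$ consist of the restrictions of polynomials of degree at most $3s$.

\begin{theorem}[Genericity of nondegeneracy]\label{thm:gen}
Let LICQ hold on $M_s$. For almost all $v\in\Pi_s$, all M-stationary points of $F_v$ in $M_s$ are nondegenerate. If $M_s$ is compact, the $v\in C^\infty(\Theta)$ with this property form a $C^2$-open and $C^\infty$-dense set.
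\end{theorem}
\begin{proof}
By Hermite interpolation, the $2$-jets of $v\in\Pi_s$ can be prescribed at any $s$ distinct points. Fix $k\le s$ and a component of $\Sigma_k$, of dimension $N$, with locally ordered atoms. The pairs $(\mu,\lambda)$ with $h(\mu)=0$ and $\lambda\in\R^l$ form a manifold of dimension $N$. Consider the jets of $F'_\mu+v-\sum_p\lambda_ph'_{p,\mu}$ at the atoms. They depend submersively on $v$.

M-stationarity imposes $N$ conditions on these jets. Together with a failure of ND2, it defines a finite union of submanifolds of codimension greater than $N$. For ND3 we have $k+1\le s$, and we add a point $\theta$ outside the support, in a component of $\Theta$ of dimension $e$. This adds $e$ unknowns and $e+1$ conditions. By parametric transversality, neither failure occurs for almost all $v$. Further, the differentials of $\mu\mapsto\int v\dd\mu$, $v\in\Pi_s$, fill each cotangent space of $\Sigma_k\cap\{h=0\}$. So $F_v$ is a Morse function there for almost all $v$, which is ND4.

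Density follows by applying this to any $F_{v_0}$ in place of $F$. For openness, let $v_n\to v$ in $C^2$. By compactness, M-stationary points of the $F_{v_n}$ accumulate at an M-stationary point of $F_v$. Now Lemma \ref{lem:pers} applies.
\end{proof}

\begin{theorem}[Morse Lemma for CCOM]\label{thm:morse}
Let $\bmu\in M_s$ be a nondegenerate M-stationary point, and put $L(\sigma)=\int\varphi\dd\sigma$. There is a homeomorphism $\Psi$ from a neighborhood of $(0,\bmu)$ in $\R^{N-l}\times S$ onto a neighborhood of $\bmu=\Psi(0,\bmu)$ in $M_s$ such that
\begin{equation}\label{eq:normal}
F\circ\Psi(y,\sigma)=F(\bmu)+\sum_{j=1}^{N-l}\pm y_j^2+L(\sigma),
\end{equation}
with exactly $QI$ negative squares. Moreover, $S$ carries a local flow near $\bmu$ which depends on $F$ and $h$ only through $\varphi$, and along which $L$ strictly decreases, except at the rest point $\bmu$.
\end{theorem}
\begin{proof}
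Assume $F(\bmu)=0$.

\emph{Step 1: the tangential variables.} For $\mu$ near $\bmu$, consider the function $u\mapsto F(T_u\mu)$ under the constraints $h(T_u\mu)=0$. For $\mu=\bmu$ it has a nondegenerate critical point of index $QI$ at $u=0$, by ND1 and ND4. The implicit function theorem, applied to the Lagrange system, gives a unique critical point $u(\mu)$ near $0$. It is smooth in $\mu$ near $\bmu$, in each $\MM_n$. Put $G(\mu)=F(T_{u(\mu)}\mu)$. Then $G(\bmu)=0$, and the envelope theorem gives $G'_{\bmu}=\varphi$.

We pass to the coordinates $(u,\sigma)$ of Lemma \ref{lem:local} and solve $h=0$ for $l$ components of $u$. Then we apply the ordinary Morse lemma with the continuous parameter $\sigma$. This yields (\ref{eq:normal}) with $G(\sigma)$ in place of $L(\sigma)$. If $k=s$, we are done by Lemma \ref{lem:local}. So let $k<s$.

\emph{Step 2: estimates on the slice.} Put $\rho(\sigma)=\langle\varphi,\varphi\rangle_\sigma$. Given $\zeta\in C^2(\Theta)$, subtract the combination of the $\psi_j$ which has the same $1$-jets at the atoms of $\bmu$. By ND2 and ND3, the remainder is bounded by $C\|\zeta\|_{C^2}(\varphi^2+|\nabla\varphi|^2)$. Therefore,
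\begin{equation}\label{eq:mom}
\Big|\int\zeta\dd(\sigma-\bmu)\Big|\le C\|\zeta\|_{C^2}\,\rho(\sigma)\qquad\mbox{for all }\sigma\in S.
\end{equation}
In particular, the sets $\{\rho\le\varepsilon\}$ form a basis of compact neighborhoods of $\bmu$ in $S$.

The segment $\gamma(t)=(1-t)\bmu+t\sigma$, $0\le t\le1$, lies in $\MM_{s+k}$. Along it, the derivative of $G'_{\gamma(t)}(\theta)$ is $\int G''_{\gamma(t)}(\theta,\cdot)\dd(\sigma-\bmu)$. We apply (\ref{eq:mom}) to this integral and to its derivatives in $\theta$, and then once more to $G'_{\gamma(t)}-\varphi$. As $\rho=\rho(\sigma)\to0$, we get
\begin{equation}\label{eq:rem}
\|G'_{\gamma(t)}-\varphi\|_{C^3}=O(\rho),\qquad
G(\sigma)-L(\sigma)=\int_0^1\!\!\int(G'_{\gamma(t)}-\varphi)\dd(\sigma-\bmu)\dd t=O(\rho^2).
\end{equation}

\emph{Step 3: the flow.} Near $\bmu$ the Gram matrix of the $\psi_j$ is nonsingular. Let $\xi_\sigma=\varphi-\sum_j\alpha_j(\sigma)\psi_j$ be $\langle\cdot,\cdot\rangle_\sigma$-orthogonal to all $\psi_j$. By (\ref{eq:der}), the flow of $\xi$ preserves $S$. For $\zeta\in C^3(\Theta)$, the function $\zeta\varphi+\nabla\zeta\cdot\nabla\varphi$ vanishes at the atoms of $\bmu$. Hence (\ref{eq:mom}) gives $\langle\zeta,\varphi\rangle_\sigma=O(\|\zeta\|_{C^3}\rho)$ on $S$. It follows that $\alpha_j=O(\rho)$ and $\langle\zeta,\xi_\sigma\rangle_\sigma=O(\|\zeta\|_{C^3}\rho)$. With (\ref{eq:rem}) we obtain
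\[
\dot\rho=O(\rho),\qquad \dot L=-\rho+O(\rho^2),\qquad \dot G=-\rho+O(\rho^2).
\]

\emph{Step 4: sliding along orbits.} If $\rho(\sigma)>0$ is small, then $\sigma_t$ exists for $|t|\le1$, and $\rho(\sigma_t)$ is comparable to $\rho(\sigma)$. So $G(\sigma_t)$ decreases at a rate comparable to $\rho(\sigma)$. By (\ref{eq:rem}) there is a unique $\tau(\sigma)\in[-1,1]$ with $G(\sigma_{\tau(\sigma)})=L(\sigma)$, and $\tau=O(\rho)$. With $\tau(\bmu)=0$, the map $\sigma\mapsto\sigma_{\tau(\sigma)}$ is continuous. Interchanging the roles of $G$ and $L$ produces its inverse near $\bmu$. Composing it with the coordinates of Step 1 gives $\Psi$.
\end{proof}

\section{Global aspects}\label{sec:glob}

We now vary the level $a$ of the lower level sets $M_s^a=\{\mu\in M_s\mid F(\mu)\le a\}$.

\begin{assumption}\label{as:1}
LICQ holds on $M_s$, and all $M_s^a$ are compact.
\end{assumption}

By (\ref{eq:der}), the flow of $\varphi_\mu$ preserves $M_s$ and satisfies $\dot F=-\langle\varphi_\mu,\varphi_\mu\rangle_\mu$. We call it the \emph{descent flow}. Its rest points are the M-stationary points.

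\begin{theorem}[Deformation for CCOM]\label{thm:def}
Let Assumption \ref{as:1} hold. If no M-stationary point has its value in $[a,b]$, then $M_s^a$ is a strong deformation retract of $M_s^b$.
\end{theorem}
\begin{proof}
On the compact set $M_s\cap\{a\le F\le b\}$, the derivative $\dot F$ is bounded away from zero. Follow the descent flow until it reaches the level $a$.
\end{proof}

The \emph{critical groups} of a continuous function $G$ at a point $\bar x$ with $G(\bar x)=c$ are
\[
C^j(G,\bar x)=H^j\big(\{G\le c\},\{G\le c\}\setminus\{\bar x\}\big).
\]
By excision they are local topological invariants. The next lemma is of a standard type, cf.\ \cite{gm} and \cite{conley}. We prove it because our flows are only continuous.

\begin{lemma}[Unstable sets]\label{lem:unst}
Consider a local flow on a locally compact metric space, and a continuous function $G$ which strictly decreases along all nonconstant orbits.
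\begin{itemize}
\item[(a)] Let $B\subset\{G\ge a\}$ be compact, let $B_-=B\cap\{G=a\}$ contain no rest point, and let forward orbits of points of $B$ stay in $B$ as long as $G\ge a$. Let $B_\infty$ consist of $B_-$ and of the points whose whole backward orbit lies in $B$. Then $H^*(B,B_-)\cong H^*(B_\infty,B_-)$. If $G$ attains its maximum over $B$ at every rest point in $B$, then the complement of the rest points in $B$ deformation retracts onto $B_-$.
\item[(b)] Let $E$ be a compact neighborhood of a rest point $\bar x$ which contains no other rest point. Let $W$ be the set of points whose backward orbit stays in $E$. Then $C^*(G,\bar x)\cong H^*(W,W\setminus\{\bar x\})$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By strict monotonicity, the time of arrival at level $a$ is a continuous function $B\to[0,\infty]$. So the flow stopped at level $a$ is a continuous semiflow on $B$. Its images $B_t$ are nested compact sets with intersection $B_\infty$. Each inclusion $(B_t,B_-)\subset(B,B_-)$ is a homotopy equivalence. The first claim follows from the continuity of Alexander--Spanier cohomology. Limit sets of orbits in $B$ consist of rest points. Under the additional hypothesis, every nonconstant orbit thus reaches $B_-$ in finite time, which gives the retraction.

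(b) Let $G(\bar x)=0$. Choose $\tau>0$ such that the flow is defined on $\partial E\times[-\tau,0]$. Then choose $\varepsilon>0$ with $G(x_{-\tau})-G(x)>\varepsilon$ for all $x\in\partial E$. The image of $\partial E\times[-\tau,0]$ is compact and misses $\bar x$. Hence an orbit starting near $\bar x$ loses more than $\varepsilon$ in value before it can reach $\partial E$.

Let $B$ be the set of $x\in E$ with $-\varepsilon\le G(x)\le0$ whose forward orbit stays in $E$ as long as $G>-\varepsilon$. It is compact, it is a neighborhood of $\bar x$ in $\{G\le0\}$, and it satisfies the hypotheses of (a) with $a=-\varepsilon$. Backward orbits in $W$ converge to $\bar x$, so $W$ and $B_\infty$ coincide near $\bar x$. Applying (a) to $B$ and to $B_\infty$, and using excision, we get
\[
C^*(G,\bar x)\cong H^*(B,B\setminus\{\bar x\})\cong H^*(B,B_-)\cong H^*(B_\infty,B_-)\cong H^*(W,W\setminus\{\bar x\}).\qedhere
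\]
\end{proof}

Next we study the space which will carry the Morse data. Let $X$ be a finite CW complex, obtained by attaching open cells $U_1,\dots,U_k$ of dimensions $q_1,\dots,q_k$ to a subcomplex $X_-$. Let $\MM_s(X)$ denote the nonnegative measures on $X$ with at most $s=k+d$ atoms. We put
\begin{equation}\label{eq:O}
\mathcal O=\{\mu\in\MM_s(X)\mid\mu(U_i)>0\mbox{ for all }i\},\qquad
\kappa=k+\sum_{i=1}^kq_i,\qquad X'=X_-\cup\bigcup_{q_i\ \mathrm{odd}}U_i .
\end{equation}

\begin{lemma}[Normal Morse data]\label{lem:nmd}
\begin{itemize}
\item[(a)] We have $\sum_j\dim H_c^{j+\kappa}(\mathcal O;\Q)\,t^j=[z^d]A_{X'}(t,z)$.
\item[(b)] If $X_-$ has $c\ge1$ components, then $H_c^{j+\kappa}(\mathcal O;\Z)=0$ for $j\le2d-c$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $CX=\MM_1(X)$ be the open cone over $X$, and write $\SP^pY=Y^p/\mathfrak S_p$ for symmetric products. Summation is a proper surjection $\SP^s(CX)\to\MM_s(X)$. A point of the fiber over $\sum_iw_i\delta_{\theta_i}$ splits each $w_i$ into a nonincreasing sequence of nonnegative parts, with at most $s$ nonzero parts in total. The fiber is star-shaped with respect to the trivial splitting. By the Vietoris--Begle theorem,
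\[
H_c^*(\mathcal O)\cong H_c^*(\widetilde{\mathcal O}/\mathfrak S_s).
\]
Here, $\widetilde{\mathcal O}\subset(CX)^s$ consists of the tuples with an entry in each of the cells $(0,\infty)\times U_i$.

(a) The cells of $CX$ are the apex and the products of $(0,\infty)$ with the cells of $X$. The rational cellular cochain complex $\mathcal C$ which computes $H_c^*(CX)$ is the augmented cochain complex of $X$, with degrees raised by one. Let $e_i\in\mathcal C$ be dual to $(0,\infty)\times U_i$. It has degree $q_i+1$. It is a cocycle, since $U_i$ is open in $X$.

The set $\widetilde{\mathcal O}$ is an open union of product cells. So $H_c^*(\widetilde{\mathcal O};\Q)$ is computed by the subcomplex of $\mathcal C^{\otimes s}$ spanned by the words in the dual cells which contain every $e_i$. Permutations act with the usual signs. Over $\Q$, passing to the quotient space amounts to taking invariants, or equivalently coinvariants. Hence $H_c^*(\mathcal O;\Q)$ is the cohomology of
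\[
e_1\cdots e_k\cdot\Sym^d\mathcal C\ \subset\ \Sym^s\mathcal C,
\]
where $\Sym\mathcal C$ is the free graded-commutative algebra on $\mathcal C$.

Multiplication by the cocycle $e_1\cdots e_k$ is a chain map of degree $\kappa$, up to sign. Its kernel is spanned by the monomials containing some $e_i$ of odd degree, that is, with $q_i$ even. Its image is therefore isomorphic to $\Sym^d\mathcal C'$ with degrees raised by $\kappa$, where
\[
\mathcal C'=\mathcal C/\operatorname{span}\{e_i\mid q_i\mbox{ even}\}.
\]
But $\mathcal C'$ is the complex belonging to $X'$, so $\dim H^{j+1}(\mathcal C')=b_j(X')$. Over $\Q$ we have $H^*(\Sym^d\mathcal C')=\Sym^dH^*(\mathcal C')$. Generators of odd degree contribute exterior factors, and those of even degree contribute polynomial factors. This gives (\ref{eq:A}).

(b) Let the \emph{order} of a space be the lowest degree in which its one-point compactification has nonzero reduced integral homology. The compactifications below are finite complexes. So the order of a product is at least the sum of the orders, and $H_c^j$ vanishes below the order.

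For $p,n\ge1$, the order of $\SP^p\R^n$ is at least $n+2(p-1)$. Indeed, for $n=1$ and $p\ge2$ this space is a closed half-space, whose order is infinite. For $n=2$ it is $\R^{2p}$. For $n\ge3$ we use Theorems 1.1--1.3 of \cite{kk}. They show that its compactification has the homotopy type of the suspension of $B_p(S^{n-1})$, and that $B_p(Y)$ is $(2p+r-2)$-connected for every $r$-connected complex $Y$ with $r\ge1$.

Filter $\widetilde{\mathcal O}/\mathfrak S_s$ by the number of entries in $CX_-$. The layers are disjoint unions of the spaces
\[
\SP^{d_0}(CX_-)\times\prod_{i=1}^k\SP^{1+d_i}\R^{1+q_i},\qquad d_0+d_1+\dots+d_k=d .
\]
The $i$-th factor of the product has order at least $1+q_i+2d_i$. The compactification of $\SP^{d_0}(CX_-)$ is the $d_0$-th symmetric smash power of the suspension of $X_-$. It depends on this suspension only up to pointed homotopy equivalence. We replace the suspension by a complex with one vertex, $c-1$ edges, and cells of dimension at least $2$, and filter by the numbers of points in the open cells. A cell of dimension at least $2$ with $p$ points contributes order at least $2p$. An edge contributes $1$ if it holds one point, and infinity if it holds more. So $\SP^{d_0}(CX_-)$ has order at least $2d_0-(c-1)$. Altogether, every layer has order at least $\kappa+2d-c+1$.
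\end{proof}

Let now $\bmu$ be a nondegenerate M-stationary point with $k<s$ atoms. We take the auxiliary metric to be Euclidean in Morse charts of $\varphi$ at the atoms. By ND2 and ND3 there is $\varepsilon>0$ such that the atoms are the only critical points of $\varphi$ in $\{|\varphi|\le\varepsilon\}$. Put $X_-=\{\varphi\le-\varepsilon\}$. Let $U_i$ be the part in $\{\varphi>-\varepsilon\}$ of the unstable manifold of $\bar\theta_i$ for $-\nabla\varphi$. It is an open cell of dimension $q_i$ attached to $X_-$. Triangulating $X_-$ compatibly with the attaching spheres makes $X=X_-\cup\bigcup_iU_i$ a finite CW complex. We define $\mathcal O$, $\kappa$ and $X'$ by (\ref{eq:O}).

\begin{theorem}[Critical groups for CCOM]\label{thm:main}
Let Assumption \ref{as:1} hold. Suppose that the M-stationary points with values in $[a,b]$ are nondegenerate and share one value $c\in(a,b]$. Then $H^*(M_s^b,M_s^a)$ is the direct sum of their critical groups $C^*(F,\bmu)$. Let $\bmu$ be one of these points, with $k$ atoms and quadratic index $QI$.
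\begin{itemize}
\item[(i)] If $k=s$ or $\varphi\ge0$, then $C^j(F,\bmu;\Z)$ equals $\Z$ for $j=QI$ and vanishes otherwise.
\item[(ii)] If $k<s$, then $C^j(F,\bmu)\cong H_c^{j-QI+\kappa}(\mathcal O)$ with arbitrary coefficients.
\item[(iii)] If $k<s$, the Morse polynomial $P_{\bmu,s}(t)=\sum_j\dim C^j(F,\bmu;\Q)\,t^j$ equals
\[
P_{\bmu,s}(t)=t^{QI}\,[z^{s-k}]\,A_{\Omega(\bmu)}(t,z).
\]
\item[(iv)] If $k<s$ and $\{\varphi<0\}$ has $c_-\ge1$ components, then $C^j(F,\bmu;\Z)=0$ for all $j\le QI+2(s-k)-c_-$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} By Lemma \ref{lem:pers} and compactness, there are finitely many M-stationary points at level $c$. Apply Lemma \ref{lem:unst}(a) to the descent flow and the two sets $M_s\cap\{a\le F\le b\}$ and $M_s\cap\{a\le F\le c\}$. They have the same $B_\infty$, because a backward orbit in the first set converges to level $c$. Hence $H^*(M_s^b,M_s^a)\cong H^*(M_s^c,M_s^a)$. The complement of these M-stationary points in $M_s^c$ deformation retracts onto $M_s^a$. Excision yields the direct sum.

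\emph{Step 2: only $\varphi$ and $QI$ matter.} In the coordinates of Theorem \ref{thm:morse}, take the product of the flow on $S$ with the negative gradient flow of $\sum_j\pm y_j^2$. The local unstable set is the product of a $QI$-dimensional cube and the local unstable set $W_S$ of $\bmu$ in $S$. Lemma \ref{lem:unst}(b) and the suspension isomorphism give
\begin{equation}\label{eq:shift}
C^j(F,\bmu)\cong H^{j-QI}(W_S,W_S\setminus\{\bmu\}).
\end{equation}
For $k=s$ this proves (i). From now on let $k<s$. The set $W_S$ depends on $F$ and $h$ only through $\varphi$. So we may replace our problem by a model with the same $\varphi$.

Choose the supports of the $\eta_i$ so small that they lie in $\{|\varphi|<\varepsilon\}$ and meet $X$ only in $U_i$. The model has no equality constraints, and its objective is
\[
F_0(\mu)=\int\varphi\dd\mu-\sum_{i=1}^k\log\cosh m_i(\mu),\qquad m_i(\mu)=\int\eta_i\dd\mu-\bar w_i .
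\]
Its first variation is $\xi_\mu=\varphi-\sum_i\tanh(m_i(\mu))\,\eta_i$, which equals $\varphi$ at $\bmu$. The Hessian of $F_0$ on $\Sigma_k$ at $\bmu$ is the direct sum of the matrices $\bar w_iD^2\varphi(\bar\theta_i)$ and of minus the identity in the weights. So $\bmu$ is a nondegenerate M-stationary point of $F_0$ with quadratic index $\kappa$. Applying (\ref{eq:shift}) to both problems, we obtain
\begin{equation}\label{eq:model}
C^j(F,\bmu)\cong C^{j-QI+\kappa}(F_0,\bmu).
\end{equation}

\emph{Step 3: the unstable set of the model.} Let $\beta:\R\to[0,\infty)$ be smooth and positive exactly on $(-\varepsilon,\infty)$. Consider the flow (\ref{eq:flow}) with the above $\xi_\mu$ and with $\Xi=\beta(\varphi)\nabla\varphi$. It is complete, since $\xi_\mu$ is bounded. It leaves $\MM_s(X)$ and $\mathcal O$ invariant. By (\ref{eq:der}),
\[
\dot F_0=-\int\big(\xi_\mu^2+\beta(\varphi)\nabla\xi_\mu\cdot\nabla\varphi\big)\dd\mu .
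\]
On an open neighborhood of $\bar\theta_i$ where $\eta_i=1$, the integrand equals $(\varphi-\tanh m_i)^2+\beta(\varphi)|\nabla\varphi|^2$. It vanishes only at $\bar\theta_i$, and there only if $m_i=0$. Outside these neighborhoods the integrand is positive for $m=0$ by ND3, hence also for all small $m$. Thus $\dot F_0<0$ near $\bmu$, except at $\bmu$. Lemma \ref{lem:unst}(b) applies with a small neighborhood $E$ of $\bmu$. We claim that its unstable set $W$ is a neighborhood of $\bmu$ in $\MM_s(X)$.

Let $\mu\in W$, so that $\mu_t\to\bmu$ and $m(\mu_t)\to0$ as $t\to-\infty$. Suppose that $\mu$ has an atom outside $X$. In backward time this atom enters $\{\varphi>0\}$, since otherwise it would converge to some $\bar\theta_i$ and lie in $U_i$. Afterwards $\varphi$ stays above a positive constant along its path, and eventually so does $\xi_{\mu_t}$. Its weight then tends to infinity, a contradiction. Hence $W\subset\MM_s(X)$.

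Conversely, on $\MM_s(X)$ we have
\[
-F_0(\mu)=\int|\varphi|\dd\mu+\sum_i\log\cosh m_i(\mu).
\]
This function vanishes only at $\bmu$. It is proper, because $|\varphi|+\sum_i\eta_i>0$ on $X$. For small $\varepsilon'>0$, the set $D=\{\mu\in\MM_s(X)\mid F_0(\mu)\ge-\varepsilon'\}$ is therefore a compact neighborhood of $\bmu$ in $\MM_s(X)$, contained in $\mathcal O$ and in the interior of $E$. It is backward invariant, so $D\subset W$. This proves the claim. Since $\mathcal O$ is open in $\MM_s(X)$, we conclude that
\begin{equation}\label{eq:loc}
C^*(F_0,\bmu)\cong H^*(\mathcal O,\mathcal O\setminus\{\bmu\}).
\end{equation}

\emph{Step 4: the basin.} Let $\mu\in\mathcal O$, and run time backwards. On $X_-$ we have $\xi=\varphi\le-\varepsilon$, so the weights of the atoms there decay exponentially. The atoms in $U_i$ converge to $\bar\theta_i$. Once they all lie in $\{\eta_i=1\}$, their total weight $\omega>0$ has the derivative $\omega\,(o(1)-\tanh(\omega-\bar w_i))$ in reversed time. Hence $\omega\to\bar w_i$, and $\mu_t\to\bmu$ as $t\to-\infty$.

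In forward time every nonconstant orbit in $D$ leaves $D$, and by backward invariance it never returns. So each orbit in $\mathcal O\setminus\{\bmu\}$ meets $D_-=D\cap\{F_0=-\varepsilon'\}$ exactly once, at a time which depends continuously on the starting point. The flow thus identifies $\mathcal O\setminus\{\bmu\}$ with $D_-\times\R$. The compact sets $\{\bmu\}\cup(D_-\times(-\infty,t])$ exhaust $\mathcal O$, and their complements are homotopy equivalent to $\mathcal O\setminus\{\bmu\}$ by inclusion. Therefore $H_c^*(\mathcal O)\cong H^*(\mathcal O,\mathcal O\setminus\{\bmu\})$. Together with (\ref{eq:model}) and (\ref{eq:loc}), this proves (ii).

\emph{Step 5: conclusion.} If $\varphi\ge0$, then $X$ consists of the $k$ atoms, $\mathcal O=(0,\infty)^k$ and $\kappa=k$. This completes (i). The inclusion $X_-\subset\{\varphi<0\}$ is a homotopy equivalence, so (iv) follows from Lemma \ref{lem:nmd}(b).

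For (iii) we compare $X'$ with $\Omega(\bmu)\supset X'$. After removal of the atoms, both deformation retract onto $X_-$. Near an atom with odd $q_i$, write $\varphi=|x_+|^2-|x_-|^2$. There, $\Omega(\bmu)$ is the set $\{|x_+|<|x_-|\}\cup\{0\}$ and $X'$ is the set $\{x_+=0\}$. Scaling $x_+$ shows that the inclusion is an isomorphism on local homology at the atom. By excision and the five lemma, $X'$ and $\Omega(\bmu)$ have the same homology. Now Lemma \ref{lem:nmd}(a) gives (iii).
\end{proof}

\begin{remark}[Grid and continuum]\label{rem:grid}
Let $d=s-k>0$, and let $\Omega(\bmu)$ have $c\ge1$ components. By (iii),
\[
P_{\bmu,s}(t)=\binom{c-1}{d}t^{QI+d}+\mbox{terms of higher degree}.
\]
If $\Theta$ is finite, there are no higher terms. This is the multiplicity and the M-index of \cite{ls21}. Their variables are free in sign, so each zero entry offers one descending ray, and $c=n-k$. Off the grid there is in general no single M-index. If $\Omega(\bmu)$ is rationally acyclic, then $P_{\bmu,s}=0$ for all $s>k$. If it has homology in some odd degree, then $P_{\bmu,s}\ne0$ for all $s>k$.

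Torsion occurs as well. On $B_2(S^2)\simeq\Sigma^3\R P^2$, see \cite{kk}, the integral of the height function has two M-stationary points. At the upper one, the only nonzero integral critical group is therefore $\Z/2$, in degree $5$.
\end{remark}

The exact sequences of triples now give the Morse relations in the usual way.

\begin{corollary}[Morse relations]\label{cor:rel}
Let Assumption \ref{as:1} hold, and let all M-stationary points in $M_s^b$ be nondegenerate. Then there is a polynomial $R$ with nonnegative coefficients such that
\[
\sum_{\mu\in M_s^b\ \text{M-stationary}}P_{\mu,s}(t)=\sum_j\dim H^j(M_s^b;\Q)\,t^j+(1+t)R(t).
\]
\end{corollary}

\begin{remark}[Mountain pass]\label{rem:mp}
A nondegenerate M-stationary point is a local minimizer exactly if $C^0\ne0$, because M-stationary points near it are excluded by Lemma \ref{lem:pers}. By Theorem \ref{thm:main}, this means that $QI=0$ and that $k=s$ or $\varphi\ge0$. Suppose that $M_s$ is compact and connected, and that all its M-stationary points are nondegenerate. Degrees $0$ and $1$ of Corollary \ref{cor:rel} give
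\[
r_1+\sum_\mu\big(c(\mu)-1\big)\ge r_0-1 .
\]
Here, $r_0$ counts the local minimizers, and $r_1$ counts the points with $QI=1$ for which $k=s$ or $\varphi\ge0$. The sum runs over the points with $k=s-1$ and $QI=0$ whose violator set has $c(\mu)\ge1$ components.
\end{remark}

For the rest of the paper we take $h(\mu)=\mu(\Theta)-1$. Then $M_s=B_s(\Theta)$ is compact and LICQ holds everywhere. By Theorem \ref{thm:gen} and Baire's theorem, the hypothesis of the next result holds for $F_v$ with $v$ in a residual subset of $C^\infty(\Theta)$.

\begin{theorem}[Identity for all cardinalities]\label{thm:id}
Suppose that, for every $s$, all M-stationary points of $F$ in $B_s(\Theta)$ are nondegenerate. Then (\ref{eq:id}) holds in $\Z[[z]]$, where the sum runs over all finitely supported M-stationary probability measures.
\end{theorem}
\begin{proof}
For each $k$ there are finitely many terms. From (\ref{eq:A}) we get $A_\Omega(-1,z)=(1-z)^{\chi(\Omega)-1}$. Put $t=-1$ in Corollary \ref{cor:rel}, multiply by $z^s$, and sum over $s$:
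\[
\sum_\mu(-1)^{QI(\mu)}z^{k(\mu)}(1-z)^{\chi(\Omega(\mu))-1}=\sum_{s\ge0}\chi(B_s(\Theta))\,z^s .
\]
The space $\MM_s$ is the open cone over $B_s(\Theta)$, so its compactly supported Euler characteristic is $1-\chi(B_s(\Theta))$. By Lemma \ref{lem:nmd}(a) with $X=\Theta$ and $k=0$, this number is also $[z^s](1-z)^{\chi(\Theta)-1}$, as in \cite{kk}. So the right-hand side equals $(1-z)^{-1}-(1-z)^{\chi(\Theta)-1}$. Multiply by $1-z$.
\end{proof}

For finite $\Theta$ and strictly convex $F$, the identity has a probabilistic meaning. Keep each point of $\Theta$ independently with probability $z$, and minimize $F$ over the probability measures on the sample. The optimum is $\mu$ exactly if the sample contains the $k$ atoms of $\mu$ and avoids $\Omega(\mu)$. So (\ref{eq:id}) adds up to the probability that the sample is nonempty. Theorem \ref{thm:id} shows that this survives without convexity and on a continuum, if points are counted by the Euler characteristic.

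\begin{example}[Circle]\label{ex:circle}
Let $\Theta=S^1$ and $F(\mu)=\int\cos2\theta\dd\mu+|\int e^{\mathrm i\theta}\dd\mu|^2$. Each $\varphi$ is a trigonometric polynomial of degree two, so it has at most two double zeros. A direct computation gives six M-stationary points, all nondegenerate:
\[
\begin{array}{l|l|c|c|c}
\mu&\varphi&QI&\Omega(\mu)&P_{\mu,s},\ s\ge2\\ \hline
\frac12(\delta_{\pi/2}+\delta_{-\pi/2})&2\cos^2\theta&0&\emptyset&1\\
\delta_{\pi/2},\ \delta_{-\pi/2}&2\sin\theta\,(\pm1-\sin\theta)&0&\mbox{an arc}&0\\
\frac12(\delta_0+\delta_\pi)&-2\sin^2\theta&2&S^1&t^{2s-2}\\
\delta_0,\ \delta_\pi&2(\pm\cos\theta-1)(\pm\cos\theta+2)&1&S^1&t^{2s-1}
\end{array}
\]
In the last two rows, the atoms have splitting index one and close up the circle. The Morse polynomials add up to $1+t^{2s-1}+(1+t)t^{2s-2}$. This agrees with $B_s(S^1)\simeq S^{2s-1}$, see \cite{kk}. Identity (\ref{eq:id}) reads $z^2+2z(1-z)+z^2-2z=0$.
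\end{example}

\section{Finitely many moments}\label{sec:mom}

We keep $M_s=B_s(\Theta)$ and consider objectives
\begin{equation}\label{eq:fin}
F(\mu)=f\Big(\int\Phi\dd\mu\Big)+\int v\dd\mu
\end{equation}
with smooth $\Phi:\Theta\to\R^m$, $f:\R^m\to\R$ and $v:\Theta\to\R$. We call (\ref{eq:fin}) \emph{regular} if all its M-stationary points in $M_{m+2}$ are nondegenerate. By Theorem \ref{thm:gen}, this is the case for almost all $v\in\Pi_{m+2}$.

\begin{lemma}[Number of atoms]\label{lem:atoms}
If (\ref{eq:fin}) is regular, every finitely supported M-stationary point has at most $m+1$ atoms. In particular, there are finitely many of them, and they are nondegenerate for every $s$.
\end{lemma}
\begin{proof}
Suppose that an M-stationary $\bmu$ has at least $m+2$ atoms. The probability measures supported on these atoms which have the same $\Phi$-moments as $\bmu$ form a polytope of positive dimension. They all have the same first variation, so they are all M-stationary. The measures on an edge of this polytope have at most $m+2$ atoms. They are not isolated, which contradicts Lemma \ref{lem:pers}.
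\end{proof}

\begin{corollary}[Growth of Betti numbers]\label{cor:growth}
Let (\ref{eq:fin}) be regular. Let $r$ be the maximum of $\sum_{j\ \mathrm{odd}}b_j(\Omega(\mu))$ over all M-stationary points, where $j=-1$ is included. Then $r\ge1$, and for large $s$ the number $\max_a\sum_j\dim H^j(M_s^a;\Q)$ lies between two positive multiples of $s^{r-1}$.
\end{corollary}
\begin{proof}
A minimizer in $M_{m+2}$ has an empty violator set by Lemma \ref{lem:atoms} and Remark \ref{rem:mp}. So $r\ge1$. By (\ref{eq:A}), the number $P_{\mu,s}(1)$ is $O(s^{r-1})$ for each $\mu$, and it has exactly this order if $\mu$ attains the maximum. The upper bound follows from Corollary \ref{cor:rel}. For the lower bound, take levels $a<b$ enclosing only the stationary value of such a $\mu$. By Theorem \ref{thm:main} and the exact sequence of the pair, the total Betti numbers of $M_s^a$ and $M_s^b$ add up to at least $P_{\mu,s}(1)$.
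\end{proof}

The last result assumes neither nondegeneracy nor a qualification for the moment constraints.

\begin{theorem}[Acyclicity beyond general position]\label{thm:acyc}
Let $\Theta$ be a compact real-analytic submanifold of a Euclidean space, and let $\Phi:\Theta\to\R^m$ be real-analytic. There is a constant $c_0=c_0(\Theta,\Phi)$ with the following property. For every closed convex $K\subset\R^m$ which meets $\operatorname{conv}\Phi(\Theta)$, and every $s\ge m+2$, the set
\[
Z=\Big\{\mu\in B_s(\Theta)\ \Big|\ \int\Phi\dd\mu\in K\Big\}
\]
is nonempty and satisfies $\widetilde H^j(Z;\Z)=0$ for all $j\le2(s-m-1)-c_0$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the span of $\Pi_{m+2}$ and the components of $\Phi$. As $\zeta$ ranges over the unit ball of $\mathcal E$, the sets $\{\zeta<0\}$ are the fibers of a bounded subanalytic family. The number of their components therefore has a uniform bound $c_0$, see \cite{bm}.

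First take a regular objective (\ref{eq:fin}) with convex $f$ and $v\in\Pi_{m+2}$. At each M-stationary point we have $k\le m+1<s$ and $\varphi\in\mathcal E$. Every minimizer in $M_s$ has $\varphi\ge0$, by Remark \ref{rem:mp}. Conversely, by convexity, an M-stationary point with $\varphi\ge0$ minimizes $F$ over all finitely supported probability measures. There is only one such point, since a segment of minimizers would contradict Lemma \ref{lem:atoms}. At all other M-stationary points, Theorem \ref{thm:main}(iv) shows that the integral critical groups vanish for $j\le2(s-m-1)-c_0$. The lowest nonempty lower level set is a single point. By Theorems \ref{thm:def} and \ref{thm:main} and the exact sequences of pairs, every nonempty $M_s^b$ has $\widetilde H^j=0$ in this range.

Now put $g(\mu)=\operatorname{dist}(\int\Phi\dd\mu,K)$ and $\varepsilon_n=3^{-n}$. Mollify the convex function $\operatorname{dist}(\cdot,K)$, and add a small $v\in\Pi_{m+2}$ given by Theorem \ref{thm:gen}. This yields objectives $F_n$ of the kind just treated, with $|F_n-g|\le\varepsilon_n$. Within $B_s(\Theta)$, the sets $Z_n=\{F_n\le2\varepsilon_n\}$ satisfy
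\[
\{g\le\varepsilon_n\}\subset Z_n\subset\{g\le3\varepsilon_n\}.
\]
So they are nested compact sets with intersection $Z$. The set $Z$ is nonempty by Carath\'eodory's theorem. By continuity, $\widetilde H^j(Z;\Z)$ is the direct limit of the groups $\widetilde H^j(Z_n;\Z)$, which vanish in the stated range.
\end{proof}

The theorem applies to every nonempty lower level set of a continuous convex function of the moments. It also applies to the space of cubature rules with at most $s$ nodes and positive weights which are exact for given analytic functions. The factor $2$ cannot be increased, since $\Theta=S^1$ and $K=\R^m$ give $Z\simeq S^{2s-1}$.

\begin{thebibliography}{99}

\bibitem[Bahri and Coron(1988)]{bc}
Bahri, A. and Coron, J.-M. (1988). On a nonlinear elliptic equation involving the critical Sobolev exponent: the effect of the topology of the domain. \emph{Comm. Pure Appl. Math.}, 41:253--294.

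\bibitem[Basu and Riener(2017)]{br}
Basu, S. and Riener, C. (2017). Bounding the equivariant Betti numbers of symmetric semi-algebraic sets. \emph{Adv. Math.}, 305:803--855.

\bibitem[Bierstone and Milman(1988)]{bm}
Bierstone, E. and Milman, P.~D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42.

\bibitem[Bredon(1997)]{bredon}
Bredon, G.~E. (1997). \emph{Sheaf Theory}. Springer, second edition.

\bibitem[Burdakov et~al.(2016)]{bks}
Burdakov, O.~P., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM J. Optim.}, 26:397--425.

\bibitem[Chizat(2022)]{chizat}
Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 194:487--532.

\bibitem[Clarkson and Shor(1989)]{cs}
Clarkson, K.~L. and Shor, P.~W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421.

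\bibitem[Conley(1978)]{conley}
Conley, C. (1978). \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society.

\bibitem[Ding et~al.(2026)]{ding}
Ding, T., Li, D., and Sun, R. (2026). A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

\bibitem[Duval and Peyr\'e(2015)]{dp}
Duval, V. and Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15:1315--1355.

\bibitem[Fukumizu and Amari(2000)]{fa}
Fukumizu, K. and Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13:317--327.

\bibitem[G\"artner and Welzl(2001)]{gw}
G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590.

\bibitem[Gromoll and Meyer(1969)]{gm}
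Gromoll, D. and Meyer, W. (1969). On differentiable functions with isolated critical points. \emph{Topology}, 8:361--369.

\bibitem[Jongen et~al.(2000)]{jjt}
Jongen, H.~T., Jonker, P., and Twilt, F. (2000). \emph{Nonlinear Optimization in Finite Dimensions}. Kluwer.

\bibitem[Kallel and Karoui(2011)]{kk}
Kallel, S. and Karoui, R. (2011). Symmetric joins and weighted barycenters. \emph{Adv. Nonlinear Stud.}, 11:117--143. Numbering as in arXiv:math/0602283.

\bibitem[L\"ammel and Shikhman(2019)]{ls19}
L\"ammel, S. and Shikhman, V. (2019). On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. arXiv:1912.04087.

\bibitem[L\"ammel and Shikhman(2021)]{ls21}
L\"ammel, S. and Shikhman, V. (2021). Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083.

\bibitem[Macdonald(1962)]{mac}
Macdonald, I.~G. (1962). The Poincar\'e polynomial of a symmetric product. \emph{Proc. Cambridge Philos. Soc.}, 58:563--568.

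\bibitem[\c{S}im\c{s}ek et~al.(2021)]{simsek}
\c{S}im\c{s}ek, B., Ged, F., Jacot, A., Spadaro, F., Hongler, C., Gerstner, W., and Brea, J. (2021). Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. In \emph{Proceedings of ICML 2021}. arXiv:2105.12221.

\bibitem[Tchakaloff(1957)]{tch}
Tchakaloff, V. (1957). Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bull. Sci. Math.}, 81:123--134.

\bibitem[Wu et~al.(2019)]{wwl}
Wu, L., Wang, D., and Liu, Q. (2019). Splitting steepest descent for growing neural architectures. In \emph{Advances in Neural Information Processing Systems 32}.

\end{thebibliography}

\end{document}
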